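# Mixed-Type Splitting Beyond Optimal SOR: Sharp Exponents for Absolute Value Equations on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed-type splitting (MTS) method for the absolute value equation $Ax-B|x|=b$ makes one triangular solve per step and depends on two auxiliary matrices. We determine how much these matrices can gain on a grid with $m$ points per side in dimension $d\ge2$. Suppose that $A$ is symmetric and spectrally equivalent to the discrete Laplacian, and that $\|B\|_2\le\theta\lambda_{\min}(A)$ with a fixed $\theta<1$. An explicit ordering and explicit auxiliary matrices then give global convergence in $O(m^{2/3})$ sweeps per digit. Optimal SOR needs order $m$ sweeps already for the Poisson equation. We also prove lower bounds over all orderings, for the Laplacian on the cube and for splittings that keep its sparsity pattern and do not increase the energy norm. The least number of sweeps that halves this norm has order $m$ for SOR. Up to logarithmic factors, it has order $m^{4/5}$ for AOR and $m^{2/3}$ for MTS.

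**AMS Subject Classification:** 65F10; 65H10; 65N22; 90C33.

**Keywords and Phrases:** Absolute value equations, mixed-type splitting, AOR, SOR, ordering, optimal rate of convergence.

## 1 Introduction and background

This paper concerns splitting methods for the absolute value equation (AVE)

$$Ax-B|x|=b, \tag{1}$$

where $A,B\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $|\cdot|$ acts componentwise. A standard sufficient condition for unique solvability is $\sigma_{\max}(B)<\sigma_{\min}(A)$; see the survey [11]. The generalized Newton method of Mangasarian [15] and the Picard method of Rohn et al. [18] solve a full linear system at each step. Relaxation methods solve only a triangular one.

Write $A=D-L-U$ with $D$ diagonal, $L$ strictly lower triangular and $U$ strictly upper triangular. Fakharzadeh and Shams [6] adapted the mixed-type splitting of Li, Liang and Evans [13] to (1):

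$$(D+D_1+L_1-L)x^{(k+1)}=(D_1+L_1+U)x^{(k)}+B|x^{(k)}|+b. \tag{2}$$

The auxiliary matrix $D_1$ is diagonal, and $L_1$ is strictly lower triangular. The choice $D_1=(1/\omega-1)D$, $L_1=(1-r/\omega)L$ gives the accelerated overrelaxation (AOR) method [9, 14], and $r=\omega$ gives successive overrelaxation (SOR).

The aim of [6] was to choose $D_1$ and $L_1$ so that (2) is faster than SOR and AOR, and its test matrices are five-point difference operators. Its comparison theorems assume $D_1\ge0$, $0\le L_1\le L$ and $\omega\le1$. They leave open whether auxiliary matrices offer an essential gain over well-chosen scalar parameters.

The benchmark is the theorem of Young [23]. For the Laplacian with $m$ points per side, optimal SOR needs order $m$ sweeps per digit, against $m^2$ for Gauss–Seidel. Garabedian [7] explained this by an analogy with the damped wave equation. Varga [21] compared orderings for SOR, and Avdelas and Hadjidimos [1] optimized AOR for consistently ordered matrices. Sweeps organized by subdomains have been used to parallelize SOR [20]. Cryer [4] analysed projected SOR for complementarity problems, and Sengar et al. [19] recently combined it with extrapolation.

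The known methods of better order use additional ingredients. Parter's $\ell$-line SOR [17] gains a factor of order $\sqrt\ell$ by solving exactly on strips of width $\ell$. Symmetric SOR needs $O(m^{1/2})$ steps when it is combined with polynomial acceleration [2]. Multigrid needs $O(1)$ cycles [8]. To our knowledge, no stationary method consisting of one triangular solve with the pattern of the Laplacian was known to improve on the order $m$.

We show that (2) does improve on it, and we find the best exponent. Table 1 lists the results for the Laplacian on the cube. It refers to splittings with the pattern of the Laplacian that do not increase the energy norm of the error. The entries bound the least number of sweeps that halves this norm.

**Table 1:** Optimal number of sweeps, up to constants depending on $d$ (Theorem 5.8).

| Auxiliary matrices | Ordering | Lower bound | Upper bound |
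|---|---|---|---|
| $D_1\ge0$, $0\le L_1\le L$, as in [6] | any | $m^2$ | $m^2$ |
| $L_1=0$ (SOR, one parameter per point) | any | $m$ | $m$ |
| unrestricted | consistent | $m$ | $m$ |
| AOR | any | $(m/\log m)^{4/5}$ | $m^{4/5}$ |
| unrestricted | any | $m^{2/3}(\log m)^{-1/3}$ | $m^{2/3}$ |

The last two upper bounds hold from every initial guess for the AVE itself, if $A$ is symmetric and spectrally equivalent to the Laplacian and $\|B\|_2\le\theta\lambda_{\min}(A)$ with $\theta<1$ fixed. They extend to obstacle problems (Theorem 5.2). The lower bounds concern the energy norm and not the spectral radius.

Section 2 collects notation and known facts. Section 3 describes MTS for linear systems, and Section 4 presents the new algorithm. Section 5 contains the convergence theorem, the lower bounds and the comparison with AOR and SOR. Section 6 gives examples, and Section 7 concludes.

## 2 Preliminaries

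Throughout, $d\ge2$ and $m\ge2$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the semidefinite order. For positive definite $A$, we put $\|u\|_A^2=\langle Au,u\rangle$ and use the same symbol for the induced matrix norm.

The unknowns are indexed by a nonempty set $\Omega\subseteq\Omega_m=\{1,\dots,m\}^d$. Vectors are extended by zero to $\mathbb Z^d$. An *edge* joins two points of $\mathbb Z^d$ at distance one, and $\mathbf e_1,\dots,\mathbf e_d$ are the coordinate vectors. For an edge $e$ directed from $p$ to $q$, put $\nabla_eu=u_q-u_p$. Summing over all edges of $\mathbb Z^d$, let

$$\|\nabla u\|^2=\sum_e(\nabla_eu)^2,\qquad \|\nabla u\|_1=\sum_e|\nabla_eu|.$$

The discrete Laplacian $\Delta$ on $\Omega$ has diagonal entries $2d$ and entries $-1$ between neighbours, so $\|u\|_\Delta=\|\nabla u\|$. Summation along grid lines gives

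$$\|u\|\le m\|\nabla u\|,\qquad \|u\|_1\le m\|\nabla u\|_1. \tag{3}$$

For $j=1,\dots,4$, let $Q_j$ be the set of grid points within maximum-norm distance $jm/10$ of the centre of $\Omega_m$. Fix a function $\Phi$ supported in $\Omega_m$ such that

$$0\le\Phi\le1,\qquad \Phi=1\text{ on }Q_4,\qquad |\nabla_e\Phi|\le C/m.$$

Then $\|\nabla\Phi\|^2\le Cm^{d-2}$.

**Definition 2.1.** [23] An ordering of $\Omega_m$ is *consistent* if there is an integer-valued function $h$ such that $h(q)=h(p)+1$ whenever $p,q$ are neighbours and $p$ precedes $q$. The lexicographic and red–black orderings are consistent.

**Lemma 2.2.** *The eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $\Delta$ on $\Omega_m$ satisfy $\lambda_1\le Cm^{-2}$, $\lambda_{\max}\ge2d$ and $\lambda_j\ge cj^{2/d}m^{-2}$.*

**Proof.** They are the numbers $4\sum_i\sin^2\frac{\pi k_i}{2(m+1)}$ with $k\in\Omega_m$. Among any $j$ such multi-indices, one has an entry that is at least $j^{1/d}$. □

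**Theorem 2.3.** [3] *If $X\subseteq\{1,\dots,\ell\}^d$ and $\ell^d/4\le|X|\le3\ell^d/4$, then at least $\ell^{d-1}$ edges join $X$ to the rest of this cube.*

**Theorem 2.4.** (Ky Fan; see [12]) *If $S$ is Hermitian and $y_1,\dots,y_N$ are orthonormal, then $\sum_jy_j^*Sy_j$ is at most the sum of the $N$ largest eigenvalues of $S$.*

## 3 The MTS method for linear grid systems

**Definition 3.1.** Given an ordering of $\Omega$, a *sweep matrix* is a real nonsingular lower triangular matrix $M$ such that $M_{pq}=0$ unless $p=q$ or $p,q$ are neighbours.

For $A=\Delta$, these are the nonsingular matrices $M=D+D_1+L_1-L$ in which $L_1$ vanishes wherever $L$ does. There is no condition on the signs or sizes of the entries.

**Algorithm 1:** Choose $x^{(0)}$. For $k=0,1,2,\dots$, solve $Mx^{(k+1)}=(M-\Delta)x^{(k)}+b$.

The iteration matrix is $T=I-M^{-1}\Delta$. With $\delta=M^{-1}\Delta u$, expansion of the square gives the classical identity

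$$\|u\|_\Delta^2-\|Tu\|_\Delta^2=\langle(M+M^T-\Delta)\delta,\delta\rangle. \tag{4}$$

**Definition 3.2.** A sweep matrix is *stable* if $\|T\|_\Delta\le1$, or equivalently if $M+M^T\succeq\Delta$. Its *halving time* and its *form bound* are

$$\tau(M)=\inf\{k\in\mathbb N:\|T^k\|_\Delta\le\tfrac12\},\qquad \kappa(M)=\max_{u,w\ne0}\frac{|\langle Mu,w\rangle|}{\|\nabla u\|\,\|\nabla w\|}.$$

SOR with $0<\omega<2$ is stable. So is every choice allowed in [6], because $M+M^T-\Delta=D+2D_1+L_1+L_1^T$ is then diagonally dominant.

**Lemma 3.3.** *Let $M$ be stable with $\tau=\tau(M)<\infty$. Then $\|(\lambda I-T)^{-1}\|_\Delta\le2\tau$ whenever $|\lambda|=1$, and $\kappa(M)\le2\tau$.*

**Proof.** We have $\|T^k\|_\Delta\le2^{-\lfloor k/\tau\rfloor}$, so the Neumann series gives the first bound. The second is the case $\lambda=1$, since $(I-T)^{-1}=\Delta^{-1}M$ and $\|\Delta^{-1}M\|_\Delta=\kappa(M)$. □

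The next lemma records the classical orders in this norm.

**Lemma 3.4.** *In the lexicographic ordering, $\tau\le Cm^2$ for Gauss–Seidel, and $\tau\le Cm$ for SOR with a suitable $\omega\in(0,2)$.*

**Proof.** Let $M=(d+s)I-L$ with $s>0$. Then $(M^Tu)_p=su_p+\sum_j(u_p-u_{p+\mathbf e_j})$. By (3),

$$\|\nabla u\|^2=\langle\delta,M^Tu\rangle\le(sm+\sqrt d)\,\|\delta\|\,\|\nabla u\|.$$

Now (4) gives $\|T\|_\Delta^2\le1-2s/(sm+\sqrt d)^2$. Take $s=d$ for Gauss–Seidel and $s=1/m$ for SOR. □

## 4 A serpentine MTS algorithm for solving AVE

In the lexicographic ordering, the skew part of the SOR matrix acts as a drift across the whole domain. We cancel this drift by sweeping thin strips in opposite directions. We then use $L_1$ to damp the oscillations inside each strip.

Fix an integer $\ell\ge2$ and numbers $1\le v\le\ell$ and $\gamma>0$.

**The ordering.** For $p\in\mathbb Z^d$, write $p_1=s\ell+i$ with $1\le i\le\ell$. We call $s$ the *strip* of $p$ and $i$ its *position*, and we put $\sigma(p)=(-1)^s$. A *row* consists of the $\ell$ points that share $s,p_2,\dots,p_d$.

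The strips are taken in order of increasing $s$. In an even strip, the rows are ordered lexicographically by $(p_d,\dots,p_2)$. Each of these rows is traversed with $i$ increasing if $p_2$ is even, and with $i$ decreasing if $p_2$ is odd. In an odd strip, the exact reverse of this order is used. We restrict the resulting ordering to $\Omega$, and we direct each edge of $\mathbb Z^d$ from its earlier to its later endpoint.

An edge parallel to $\mathbf e_1$ is a *row edge* if it lies in one strip, and a *crossing edge* otherwise. An edge parallel to $\mathbf e_j$ with $j\ge2$ points in the direction $\sigma\mathbf e_j$. The edge joining $p$ and $p+\mathbf e_2$ is a *turning edge* if $i=\ell$ and $p_2$ is even, or if $i=1$ and $p_2$ is odd. Row edges and turning edges are called *serpentine*. Every point lies on exactly two serpentine edges.

**The splitting.** Let $a_e=v$ on serpentine edges and $a_e=1$ on all other edges. Define the sweep matrix $M$ by

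$$M_{pp}=\gamma+\sum_{e\ni p}a_e=\gamma+2v+2d-2,\qquad M_{qp}=-2a_e\quad\text{for }e:p\to q. \tag{5}$$

The identity $M=D+D_1+L_1-L$ determines the auxiliary matrices. For $A=\Delta$ they are

$$D_1=(\gamma+2v-2)I,\qquad (L_1)_{qp}=1-2a_e.$$

Thus $D_1\ge0$ as in [6], while $L_1$ has the opposite sign. If in addition $v=1$, this is AOR with $\omega=2d/(2d+\gamma)$ and $r=2\omega$.

We state the algorithm for the slightly more general problem

$$Ax+\partial g(x)\ni B|x|+b,\qquad g(x)=\sum_{p\in\Omega}g_p(x_p), \tag{6}$$

where each $g_p:\mathbb R\to(-\infty,\infty]$ is proper, closed and convex. The AVE (1) is the case $g=0$.

**Algorithm 2:** Choose $x^{(0)}$ with $g(x^{(0)})<\infty$. For $k=0,1,2,\dots$, with $M$ given by (5), solve

$$Mx^{(k+1)}+\partial g(x^{(k+1)})\ni(M-A)x^{(k)}+B|x^{(k)}|+b.$$

This is a forward substitution with one uniquely solvable scalar problem at each point. For $g=0$ it is exactly (2). Apart from the products with $A$ and $B$ and these scalar problems, a sweep costs $O(n)$ operations, where $n=|\Omega|$.

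## 5 Convergence analysis and theoretical comparisons

For $e:p\to q$, put $K_e(u,w)=u_qw_p-u_pw_q$. Reversing the edge changes the sign of $K_e$. From (5),

$$\langle Mu,w\rangle=\langle Hu,w\rangle+K(u,w), \tag{7}$$

where

$$\langle Hu,w\rangle=\gamma\langle u,w\rangle+\sum_ea_e\nabla_eu\,\nabla_ew,\qquad K=\sum_ea_eK_e.$$

The form $K$ is skew, and $\Delta+\gamma I\preceq H\preceq v\Delta+\gamma I$. In particular, $M$ is stable. The following lemma contains everything we need about the ordering.

**Lemma 5.1.** *If $\gamma\ge v/\ell^3$, there is a bilinear form $Y$ such that*

$$K(u,w)=Y(u,w)-Y(w,u),\qquad |Y(u,w)|\le\frac{5d\,\ell}{\sqrt v}\,\|u\|_H\|\nabla w\|.$$

**Proof.** Say that a skew form has *cost* $\beta$ if it has such a representation with $\beta$ in place of $5d$. Costs add when forms are added.

For $j\ge2$, let $K_j$ be the sum of $K_e$ over the edges parallel to $\mathbf e_j$. Define $K_{\rm ser}$, $K_{\rm turn}$ and $K_{\rm cross}$ in the same way. Then

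$$K=\Big(\sum_{j=2}^dK_j+\frac v\ell K_2\Big)+v\Big(K_{\rm ser}-\frac1\ell K_2\Big)+\big(K_{\rm cross}-K_{\rm turn}\big). \tag{8}$$

*First term.* We work with finitely supported functions on $\mathbb Z^d$. Let $(\partial_jw)_p=w_{p+\mathbf e_j}-w_{p-\mathbf e_j}$. Then $\partial_j$ is skew, $\|\partial_jw\|\le2\|\nabla w\|$, and

$$K_j(u,w)=-\langle\sigma u,\partial_jw\rangle.$$

Pair each row of an even strip with its continuation in the next strip. Let $\Pi$ be the orthogonal projection that averages over each of these double rows. Since $\sigma$ has mean zero on a double row, $\Pi\sigma\Pi=0$. Therefore

$$\sigma=Z+Z^T,\qquad Z=\tfrac12(I+\Pi)\,\sigma\,(I-\Pi).$$

The operator $Z$ commutes with $\partial_j$ for $j\ge2$. Hence $K_j$ is represented by $Y_j(u,w)=-\langle Zu,\partial_jw\rangle$.

Along a double row, $\sum1/a_e=1+2(\ell-1)/v\le3\ell/v$. By the Cauchy–Schwarz inequality, $(\max u-\min u)^2$ on that double row is at most $(3\ell/v)\sum a_e(\nabla_eu)^2$. The sum of the squared deviations of $2\ell$ numbers from their mean is at most $(\ell/2)(\max-\min)^2$. Thus

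$$\|Zu\|^2\le\|(I-\Pi)u\|^2\le\frac{3\ell^2}{2v}\|u\|_H^2.$$

Each $K_j$ therefore has cost $\sqrt6$. Since $v\le\ell$, the first term of (8) has cost $\sqrt6\,d$.

*Second term.* Let $F$ be a unit square with corners $p$, $p+\mathbf e_1$, $p+\mathbf e_1+\mathbf e_2$, $p+\mathbf e_2$, where $p$ has position $i\le\ell-1$. Let $J_F$ be the sum of $K_e$ around $F$, with the edges directed in this cyclic order. Put

$$\psi_F=\sigma(p)\,\frac i\ell\quad(p_2\text{ even}),\qquad \psi_F=\sigma(p)\Big(\frac i\ell-1\Big)\quad(p_2\text{ odd}).$$

We claim that

$$K_{\rm ser}-\ell^{-1}K_2=\sum_F\psi_FJ_F. \tag{9}$$

Both sides change sign in an odd strip, so consider an even one. Write $\psi_F=\psi(i,p_2)$, and set $\psi(0,\cdot)=\psi(\ell,\cdot)=0$. On the right of (9), the row edge $p\to p+\mathbf e_1$ has coefficient $\psi(i,p_2)-\psi(i,p_2-1)=(-1)^{p_2}$. The edge $p\to p+\mathbf e_2$ has coefficient $\psi(i-1,p_2)-\psi(i,p_2)$. This equals $1-1/\ell$ on a turning edge and $-1/\ell$ otherwise. These are the coefficients on the left, which proves (9).

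For $j=1,2$, let $\nabla_j^Fu$ be the sum of the two forward differences of $u$ along the sides of $F$ parallel to $\mathbf e_j$. Direct expansion gives

$$J_F(u,w)=\tfrac12\big(\nabla_2^Fu\,\nabla_1^Fw-\nabla_1^Fu\,\nabla_2^Fw\big).$$

So the second term of (8) is represented by $-\frac v2\sum_F\psi_F\nabla_1^Fu\,\nabla_2^Fw$. Each edge lies in at most two of the squares, and their sides parallel to $\mathbf e_1$ have weight $v$. Hence

$$\sum_F(\nabla_1^Fu)^2\le\frac4v\|u\|_H^2,\qquad \sum_F(\nabla_2^Fw)^2\le4\|\nabla w\|^2.$$

Since $|\psi_F|\le1$ and $\sqrt v\le\ell/\sqrt v$, the cost is $2$.

*Third term.* For $e:p\to q$ we have $K_e(u,w)=w_p\nabla_eu-u_p\nabla_ew$. The third term is therefore represented by a sum of terms $\pm u_p\nabla_ew$ over the crossing and turning edges. Here $p$ is an end of a row, and each end occurs at most twice.

Comparing an end value with the mean over its row gives

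$$u_p^2\le\frac2\ell\sum_{q\in\text{row}}u_q^2+\frac{2\ell}v\sum_{e\subset\text{row}}a_e(\nabla_eu)^2.$$

Since $1/\ell\le\gamma\ell^2/v$, the sum of $u_p^2$ over all row ends is at most $(4\ell^2/v)\|u\|_H^2$. The cost is $\sqrt8$.

Finally, $\sqrt6\,d+2+\sqrt8\le5d$ for $d\ge2$. □

The next proof adds a cross term to the energy, as is usual for damped wave equations [10]. The form $Y$ supplies that term. The normalization $A\preceq\Delta$ can always be arranged by scaling (6).

**Theorem 5.2.** *Let $\Omega\subseteq\Omega_m$. Suppose that $A$ is symmetric and*

$$\alpha\Delta\preceq A\preceq\Delta,\qquad \|B\|\le\theta\lambda_{\min}(A),$$

*where $\alpha>0$ and $0\le\theta<1$. Choose $\ell$ and $v$ as in Section 4 with $\ell^5\ge v^2m^2$, and put*

$$\epsilon=1-\theta,\qquad t=\frac{25d^2\ell^2}{\alpha v},\qquad \gamma=\frac v{\ell^3}+\frac{8t\|B\|}{\epsilon^2}.$$

*Then (6) has a unique solution $x^*$. Let $\xi^*=B|x^*|+b-Ax^*$ and*

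$$G(x)=g(x)-g(x^*)-\langle\xi^*,x-x^*\rangle\ge0,\qquad E(x)=\tfrac12\|x-x^*\|_A^2+G(x).$$

*For every $x^{(0)}$ with $g(x^{(0)})<\infty$, Algorithm 2 satisfies*

$$E(x^{(k)})\le\frac8\epsilon\Big(1+\frac{\epsilon^3}{46t}\Big)^{-k}E(x^{(0)}). \tag{10}$$

*In particular, for fixed $d,\alpha,\theta$, the number of sweeps that reduces $E$ by a factor $\eta\le1/2$ is*

*i) $O(m^{2/3}\log(1/\eta))$ if $v=\ell=\lceil m^{2/3}\rceil$;*

*ii) $O(m^{4/5}\log(1/\eta))$ if $v=1$ and $\ell=\lceil m^{2/5}\rceil$.*

**Proof.** The map $(A+\partial g)^{-1}$ is defined everywhere and has Lipschitz constant $1/\lambda_{\min}(A)$. So $x\mapsto(A+\partial g)^{-1}(B|x|+b)$ is a contraction, and $x^*$ is its fixed point.

By Lemma 5.1,

$$|Y(u,w)|\le\sqrt t\,\|u\|_H\|w\|_A. \tag{11}$$

Both $v$ and $vm^2/\ell^3$ are at most $\ell^2/v$, and $\|B\|I\preceq A$. With (3), this gives

$$A+\gamma I\preceq H\preceq\Big(\frac{2\ell^2}{\alpha v}+\frac{8t}{\epsilon^2}\Big)A\preceq\frac{9t}{\epsilon^2}A. \tag{12}$$

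Consider one step $x\mapsto x^+$, and mark quantities evaluated at $x^+$ by a plus sign. Put $u=x-x^*$, $\delta=x^+-x$ and $f=B(|x|-|x^*|)$. Subtracting (6) from the iteration gives

$$M\delta+Au+\zeta=f\quad\text{for some }\zeta\in\partial G(x^+). \tag{13}$$

Convexity gives $\langle\zeta,\delta\rangle\ge G^+-G$ and $\langle\zeta,u^+\rangle\ge G^+$. Since $\|f\|\le\|B\|\|u\|$, we also have

$$\|f\|^2\le\|B\|\,\|u\|_A^2,\qquad |\langle f,u^+\rangle|\le\theta\|u\|_A\|u^+\|_A.$$

First take the inner product of (13) with $\delta$. Since $K(\delta,\delta)=0$,

$$E^+-E+\|\delta\|_H^2-\tfrac12\|\delta\|_A^2\le\langle f,\delta\rangle\le\frac\gamma2\|\delta\|^2+\frac{\|f\|^2}{2\gamma}.$$

By (12) and the choice of $\gamma$,

$$E^+-E\le-\tfrac12\|\delta\|_H^2+\frac{\epsilon^2}{16t}\|u\|_A^2. \tag{14}$$

Next take the inner product of (13) with $u^+$. With $N=\|u\|_A^2+\|u^+\|_A^2$, we have

$$\begin{aligned}
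\langle H\delta,u^+\rangle&=\tfrac12\|u^+\|_H^2-\tfrac12\|u\|_H^2+\tfrac12\|\delta\|_H^2,\\
\langle Au,u^+\rangle&=\tfrac12N-\tfrac12\|\delta\|_A^2,\\
K(\delta,u^+)&=Y(\delta,u+u^+)-Y(u^+,u^+)+Y(u,u).
\end{aligned}$$

Let $R=\frac12\|u\|_H^2-Y(u,u)$. Using (11) and $A\preceq H$, we obtain

$$R^+-R+\tfrac12N+G^+\le\tfrac\theta2N+\sqrt{2tN}\,\|\delta\|_H\le\Big(\frac\theta2+\frac\epsilon4\Big)N+\frac{2t}\epsilon\|\delta\|_H^2. \tag{15}$$

Define $\mathcal L=(4t/\epsilon)E+R$. Adding $4t/\epsilon$ times (14) to (15) cancels the terms in $\delta$ and leaves

$$\mathcal L^+-\mathcal L\le-\frac\epsilon4\|u^+\|_A^2-G^+\le-\frac\epsilon2E^+.$$

By (11), $|Y(u,u)|\le\frac12\|u\|_H^2+tE$. Together with (12), this gives

$$\frac{3t}\epsilon E\le\mathcal L\le\frac{23t}{\epsilon^2}E.$$

Hence $\big(1+\epsilon^3/(46t)\big)\mathcal L^+\le\mathcal L$, and (10) follows. Both choices i) and ii) satisfy $\ell^5\ge v^2m^2$. They give $t=O(m^{2/3})$ and $t=O(m^{4/5})$, respectively. □

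### 5.1 Optimality over all orderings and auxiliary matrices

For the rest of Section 5, $\Omega=\Omega_m$ and $A=\Delta$. A stable sweep matrix has $\kappa\ge1/2$ and $\tau\ge1$, so it is enough to prove each lower bound for large $m$.

Define the *drift* of $M$ in direction $j$ by

$$\beta_j(p)=\sum_qM_{pq}(q_j-p_j).$$

A small form bound forces the drift to cancel on every scale. The next lemma makes this precise. It is a weak discrete counterpart of the description of form-bounded drifts by Maz'ya and Verbitsky [16].

**Lemma 5.3.** *Let $M$ be a sweep matrix, let $\kappa=\kappa(M)$, and let $m\ge40$. If $f$ is supported in $Q_2$, then*

$$|\langle\beta_j,f\rangle|\le C\kappa\,(\log m)\,\|\nabla f\|_1.$$

**Proof.** Let $S_1,\dots,S_d$ be the unit shifts. For $s=1,2,4,\dots$ with $s\le m/40$, put

$$P_s=\prod_{i=1}^d\Big(\frac{I+S_i+\dots+S_i^{s-1}}s\Big)^2,\qquad \Theta_s=\prod_{i=1}^d\Big(\frac{I+S_i^s}2\Big)^2.$$

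Let $y\in Q_3$ and $\eta=P_s\mathbf 1_{\{y\}}$. This is a product of tent functions. It is supported within maximum-norm distance $2s$ of $y$, and it satisfies $0\le\eta\le s^{-d}$ and $|\nabla_e\eta|\le s^{-d-1}$.

Choose $0\le\chi\le1$ equal to $1$ within distance $3s$ of $y$ and to $0$ beyond distance $4s$, with $|\nabla_e\chi|\le1/s$. Its support lies in $Q_4$. With $h(p)=p_j-y_j$,

$$\langle\beta_j,\eta\rangle=\langle M(h\chi),\eta\rangle-\langle M\chi,h\eta\rangle.$$

The two terms are bounded by $C\kappa\,s^{d/2}s^{-d/2-1}$ and $C\kappa\,s^{d/2-1}s^{-d/2}$. By linearity,

$$|\langle\beta_j,P_sf'\rangle|\le C\kappa s^{-1}\|f'\|_1\quad\text{for every }f'\text{ supported in }Q_3. \tag{16}$$

Let $s_*$ be the largest admissible $s$. Since $P_1=I$ and $P_{2s}=P_s\Theta_s$,

$$f=\sum_{s<s_*}P_s(f-\Theta_sf)+P_{s_*}f.$$

The operator $\Theta_s$ is an average of translations by at most $2s$ steps in each direction. So $f-\Theta_sf$ is supported in $Q_3$, and $\|f-\Theta_sf\|_1\le2s\|\nabla f\|_1$. Apply (16) to each of the $O(\log m)$ terms, using (3) for the last one. □

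**Theorem 5.4.** *For every ordering of $\Omega_m$ and every stable sweep matrix $M$,*

$$2\tau(M)\ge\kappa(M)\ge c\,m^{2/3}(\log m)^{-1/3}.$$

**Proof.** The first inequality is Lemma 3.3. For the second, we cut off a smooth function at an initial segment of the ordering. Stability makes the resulting jump expensive, while triangularity prevents $M$ from detecting it.

Write $\kappa=\kappa(M)$. Testing with unit vectors gives $|M_{pq}|\le2d\kappa$. Put $\ell=\lceil(m\log m)^{2/3}\rceil$. For $z\in Q_1$, let

$$\varphi_p=\exp(-\|p-z\|_1/\ell),$$

and let $\varphi_e$ be the larger of the values of $\varphi$ at the ends of $e$. Then $\sum_e\varphi_e^2\le C\ell^d$.

*Step 1: choice of the centre.* Let $y=\Delta^{-1}M\Phi$. From $\|\nabla y\|^2=\langle M\Phi,y\rangle$ we get $\|\nabla y\|^2\le\kappa^2\|\nabla\Phi\|^2\le C\kappa^2m^{d-2}$. For a fixed edge $e$, the sum of $\varphi_e^2$ over all centres $z$ is at most $C\ell^d$. Averaging over $z\in Q_1$, we can fix $z$ such that

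$$\sum_e\varphi_e^2(\nabla_ey)^2\le C\kappa^2\ell^dm^{-2}. \tag{17}$$

*Step 2: choice of the cut.* For large $m$, the cube $Q=z+\{0,\dots,\ell-1\}^d$ lies in $Q_2$. Choose an initial segment of the ordering that contains exactly $\lfloor\ell^d/2\rfloor$ points of $Q$. Let $X$ be its intersection with $Q_2$, and let $\partial X$ be the set of edges with exactly one end in $X$. Put

$$w=\varphi\mathbf 1_X,\qquad f=\varphi^2\mathbf 1_X,\qquad P=\sum_{e\in\partial X}\varphi_e^2.$$

Since $\varphi\ge\exp(-d)$ on $Q$, Theorem 2.3 and stability give

$$P\ge c\ell^{d-1},\qquad \langle Mw,w\rangle\ge\tfrac12\|\nabla w\|^2\ge cP. \tag{18}$$

We also have

$$|\nabla_ef|\le C\varphi_e^2\big(\mathbf 1_{\partial X}(e)+\ell^{-1}\big). \tag{19}$$

*Step 3: triangularity.* Let $p\in X$ and $M_{pq}\ne0$. Then $q$ belongs to the initial segment, so either $q\in X$ or $q\notin Q_2$. In the second case $\varphi_q\le\exp(-m/(10\ell))$, which is less than $m^{-d}$ for large $m$. Hence

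$$\langle Mw,w\rangle\le\sum_pf_p\sum_qM_{pq}\frac{\varphi_q}{\varphi_p}+C\kappa.$$

Let $s_j(p)=\operatorname{sgn}(p_j-z_j)$. Let $\mathcal Z$ be the set of points $p$ with $p_j=z_j$ for some $j$, so that $\sum_{p\in\mathcal Z}\varphi_p^2\le C\ell^{d-1}$. If $q=p$ or $q$ is a neighbour of $p$, then

$$\Big|\frac{\varphi_q}{\varphi_p}-1+\frac1\ell\sum_js_j(p)(q_j-p_j)\Big|\le C\big(\ell^{-2}+\ell^{-1}\mathbf 1_{\mathcal Z}(p)\big).$$

Moreover, $\sum_qM_{pq}=(M\Phi)_p$ for $p\in Q_2$. It follows that

$$\langle Mw,w\rangle\le\langle M\Phi,f\rangle-\frac1\ell\sum_j\langle\beta_j,s_jf\rangle+C\kappa\ell^{d-2}. \tag{20}$$

*Step 4: the three terms of (20).* By the Cauchy–Schwarz inequality and (17)–(19),

$$\langle M\Phi,f\rangle=\sum_e\nabla_ey\,\nabla_ef\le C\kappa\frac{\ell^{d/2}}m\,(P+\ell^{d-2})^{1/2}\le C\kappa\frac{\sqrt\ell}m\,P.$$

The function $s_j$ jumps only on edges that meet $\mathcal Z$. Thus $\|\nabla(s_jf)\|_1\le C(P+\ell^{d-1})\le CP$. By Lemma 5.3, the second term is at most $C\kappa\ell^{-1}P\log m$. The third is at most $C\kappa\ell^{-1}P$.

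Comparing with (18) and dividing by $P$, we find

$$c\le\kappa\Big(\frac{\sqrt\ell}m+\frac{\log m}\ell\Big)\le C\kappa\,m^{-2/3}(\log m)^{1/3}.\qquad\square$$

The same obstruction holds for the nonlinear equation.

**Corollary 5.5.** *Let $A=\Delta$ on $\Omega_m$, let $\|B\|<\lambda_{\min}(\Delta)$, and suppose that the solution $x^*$ of (1) has no zero entry. Suppose that (2), with a stable sweep matrix $M$, satisfies*

$$\|x^{(k)}-x^*\|_\Delta\le C_0\,2^{-k/\tau_0}\|x^{(0)}-x^*\|_\Delta$$

*for all $k$ and all $x^{(0)}$ near $x^*$, where $\tau_0\ge1$. Then $C_0\tau_0\ge c\,m^{2/3}(\log m)^{-1/3}$.*

**Proof.** Let $A'=\Delta-B\operatorname{diag}(\operatorname{sgn}x^*)$. Near $x^*$ the iteration is affine, with linear part $T'=I-M^{-1}A'$. Hence $\|T'^k\|_\Delta\le C_02^{-k/\tau_0}$, and summation gives $\|A'^{-1}M\|_\Delta\le2C_0\tau_0$. Since $\|\Delta^{-1}A'\|_\Delta\le2$, we get $\kappa(M)\le4C_0\tau_0$. Apply Theorem 5.4. □

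### 5.2 Comparison with AOR and SOR

**Theorem 5.6.** *For every ordering of $\Omega_m$ and all real $r$ and $\omega\ne0$ such that $M=(D-rL)/\omega$ is stable,*

$$\tau(M)\ge c\,(m/\log m)^{4/5}.$$

**Proof.** Write $\tau=\tau(M)$. We may assume that $\tau\le m$. With $a=r/(2\omega)$ and $\gamma=d(2-r)/\omega$,

$$M=a\Delta+\gamma I+a(U-L).$$

By stability and Lemma 3.3, $\frac12\le a+\gamma/\lambda\le2\tau$ for every eigenvalue $\lambda$ of $\Delta$. Using the two extreme eigenvalues and Lemma 2.2, we obtain for large $m$

$$|\gamma|\le C\tau m^{-2},\qquad a\ge1/3. \tag{21}$$

Let $\widehat M=\Delta^{-1/2}M\Delta^{-1/2}$. Then $\widehat M=\frac12I+S-\mathrm iaW$, with the Hermitian matrices

$$S=(a-\tfrac12)I+\gamma\Delta^{-1}\succeq0,\qquad W=\mathrm i\,\Delta^{-1/2}(U-L)\Delta^{-1/2}.$$

*Step 1: $W$ has many large eigenvalues.* Put $R=\lfloor m/\sqrt{\tau\log m}\rfloor$, so that $m^{1/3}\le R<m$ for large $m$. The grid contains $N\ge c(m/R)^d$ disjoint cubes of side $R$, no two of which are joined by an edge.

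On each cube, the principal submatrix of $D-2L=\Delta+(U-L)$ is a stable sweep matrix. Apply Theorem 5.4 to it, and recall that the spectrum of a real skew matrix is symmetric about $0$. We obtain a complex vector $u\ne0$ supported in that cube with

$$u^*\,\mathrm i(U-L)u\ge\nu\,u^*\Delta u,\qquad \nu=cR^{2/3}(\log m)^{-1/3}.$$

Vectors from different cubes are orthogonal for both forms. By the min–max principle, $W$ has $N$ orthonormal eigenvectors with eigenvalues at least $\nu$.

*Step 2: one of them is weakly damped.* By Theorem 2.4 and Lemma 2.2, one of these eigenvectors, say $x$, satisfies

$$x^*\Delta^{-1}x\le\frac{Cm^2}N\sum_{j\le N}j^{-2/d}\le Cm^2N^{-2/d}\log m\le CR^2\log m\le\frac{Cm^2}\tau.$$

By (21), $x^*Sx\le a+C\le Ca$. Write $Wx=\mu x$, where $\mu\ge\nu$.

*Step 3: a resolvent estimate.* Put $z=\frac12-\mathrm ia\mu$ and $Z=\widehat M-zI$. Then $Zx=Sx$ and $Z+Z^*=2S$. The number $\lambda=1-1/z$ has modulus one. The matrix $\widehat T=\Delta^{1/2}T\Delta^{-1/2}=I-\widehat M^{-1}$ satisfies $\lambda I-\widehat T=-z^{-1}Z\widehat M^{-1}$. So $Z$ is invertible, and

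$$Z^{-1}=-z^{-1}I-z^{-2}(\lambda I-\widehat T)^{-1}.$$

Let $y=(Z^*)^{-1}x$. Since $\operatorname{Re}z^{-1}>0$, Lemma 3.3 gives

$$y^*Sy=\operatorname{Re}\,x^*Z^{-1}x\le\frac{2\tau}{|z|^2}\le\frac{2\tau}{a^2\nu^2}.$$

On the other hand, $y^*Sx=y^*Zx=1$. The Cauchy–Schwarz inequality for $S$ and (21) yield

$$1\le(y^*Sy)(x^*Sx)\le C\tau/\nu^2.$$

Thus $\tau\ge c\nu^2\ge c\,m^{4/3}\tau^{-2/3}(\log m)^{-4/3}$, which is the claim. □

The next theorem shows that both a nonzero $L_1$ and an inconsistent ordering are needed to improve on Young's order. Its last part localizes Kahan's determinant argument (see [22]).

**Theorem 5.7.** *Let $M=D+D_1+L_1-L$ be a stable sweep matrix on $\Omega_m$.*

*i) If $D_1\ge0$ and $0\le L_1\le L$, then $\tau(M)\ge cm^2$.*

*ii) If the ordering is consistent, then $\tau(M)\ge cm$.*

*iii) If $L_1=0$, then $\tau(M)\ge cm$.*

**Proof.** i) Since $\Phi\ge0$, we have $\langle M\Phi,\Phi\rangle\ge\langle(D-L)\Phi,\Phi\rangle\ge d\|\Phi\|^2\ge cm^d$. Hence $\kappa(M)\ge cm^2$, and Lemma 3.3 applies.

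ii) Normalize the function $h$ of Definition 2.1 so that $0\le h\le dm$. For $0\le j\le dm$, put $w_j=\Phi\mathbf 1_{\{h\le j\}}$. Since $M_{pq}\ne0$ implies $h(q)\le h(p)$,

$$\langle M\Phi,w_j\rangle=\langle Mw_j,w_j\rangle\ge\tfrac12\|\nabla w_j\|^2.$$

Sum over $j$. Each edge inside $Q_4$ contributes $1/2$ to the right side. On the left, $\sum_jw_j=(dm+1-h)\Phi$, and this function has differences bounded by $C$. Therefore $cm^d\le C\kappa(M)\,m^{d/2-1}m^{d/2}$, and so $\kappa(M)\ge cm$.

iii) Write $M=dI+\operatorname{diag}(s_p)-L$. Stability means that all $s_p\ge0$. We may assume that $\tau=\tau(M)\le m$. By Lemma 3.3,

$$\sum_{p\in Q_4}s_p\le\langle M\Phi,\Phi\rangle\le C\tau m^{d-2}.$$

The set $Q=\{p\in Q_4:s_p\le1\}$ therefore omits at most $Cm^{d-1}$ points of $Q_4$. Hence $|Q|\ge cm^d$, and the set $\Gamma$ of points of $Q$ with a neighbour outside $Q$ has $|\Gamma|\le Cm^{d-1}$. If $(\tau+1)|\Gamma|>|Q|/2$, the claim follows. Assume the opposite.

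Let $T_Q=I-M_Q^{-1}\Delta_Q$ be formed from the principal submatrices on $Q$. By (4), it does not increase the energy norm. Consider the vectors $u\in\mathbb R^Q$ for which $T_Q^ku$ vanishes on $\Gamma$ for $0\le k\le\tau$. They form a subspace of dimension at least $|Q|/2$.

For such $u$, the vectors $u^k=T_Q^ku$, extended by zero, satisfy $M(u^{k+1}-u^k)=-\Delta u^k$ on all of $\Omega_m$ for $k<\tau$. Thus $T_Q^\tau u=T^\tau u$. In the energy inner product, at least half of the singular values of $T_Q^\tau$ are therefore at most $1/2$, and the rest are at most $1$. This gives $|\det T_Q|^\tau\le2^{-|Q|/2}$.

Both $M_Q$ and $M_Q-\Delta_Q$ are triangular, so

$$|\det T_Q|=\prod_{p\in Q}\frac{d-s_p}{d+s_p}\ge\exp\Big(-2\sum_{p\in Q}s_p\Big)\ge\exp(-C\tau m^{d-2}).$$

The two estimates give $\tau^2\ge cm^2$. □

**Theorem 5.8.** *Let $A=\Delta$ on $\Omega_m$ with $d\ge2$. In each row of Table 1, the least halving time of a stable sweep matrix of the stated kind lies between $c$ times the lower bound and $C$ times the upper bound.*

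**Proof.** The lower bounds are Theorems 5.4, 5.6 and 5.7. Lemma 3.4 gives the first three upper bounds. For the last two, apply Theorem 5.2 with $B=0$, $g=0$, $\alpha=1$ and $\theta=0$. The matrix (5) is stable, and (10) reads $\|T^k\|_\Delta^2\le8(1+1/(46t))^{-k}$. Hence $\tau\le Ct$. For $v=1$ the method is AOR. □

**Remark 5.9.** Since $\rho(T)\le2^{-1/\tau}$, the upper bounds also hold for the asymptotic rate. For the Laplacian on the cube, serpentine AOR has $\rho(T)\le1-cm^{-4/5}$, and serpentine MTS has $\rho(T)\le1-cm^{-2/3}$. Young's optimal value is $1-2\pi/m+O(m^{-2})$.

## 6 Examples and comparisons

The following examples are consequences of Theorem 5.2. We report no computations. The constants in (10) are not optimized, so the comparisons are asymptotic in $m$.

**Example 6.1.** Consider $-\operatorname{div}(a\nabla u)-\beta|u|=f$ with zero boundary values on a domain in the unit cube. Assume that $\alpha\le a(x)\le1$ and $|\beta(x)|\le4d\alpha\theta$ with $\theta<1$. The standard difference scheme on the grid points of the domain, with $h=1/(m+1)$, gives (1) with $\alpha\Delta\preceq A\preceq\Delta$ and $B=h^2\operatorname{diag}(\beta)$.

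Since $\lambda_{\min}(\Delta)\ge4dh^2$, Algorithm 2 needs $O(h^{-2/3})$ sweeps per digit. No smoothness of $a$ or of the domain is used. On the square, this is $O(n^{4/3})$ operations per digit, against order $n^{3/2}$ for optimal SOR on the Poisson equation.

**Example 6.2.** Consider $(\Delta+\mu I)x-|x|=b$ on $\Omega_m$, the family used in [6, Examples 6.2 and 6.4]. For $\mu\ge1$, the function $g_p(s)=\frac12(\mu s^2-s|s|)$ is convex. The equation is then (6) with $A=\Delta$ and $B=0$.

Algorithm 2 treats the absolute value implicitly, as the Gauss–Seidel variant in [5] does. The scalar equation $(M_{pp}+\mu)s-|s|=y$ has the solution $s=y/(M_{pp}+\mu-\operatorname{sgn}y)$. The bound $O(m^{2/3})$ holds uniformly in $\mu\ge1$. At $\mu=1$, near a positive solution, Picard's method has the convergence factor $1/(1+\lambda_1)$ and needs order $m^2$ steps per digit. The values $\mu\le0$ tested in [6] are not covered.

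**Example 6.3.** Let $B=0$, and let each $g_p$ be the indicator function of $[0,\infty)$. Then (6) is the obstacle problem

$$x\ge0,\qquad Ax-b\ge0,\qquad x^T(Ax-b)=0.$$

Algorithm 2 takes a positive part at each point, as Cryer's method [4] does. Here $E$ is the gap in the objective $\frac12x^TAx-b^Tx$. For $A$ as in Theorem 5.2, the method needs $O(m^{2/3})$ sweeps per digit of this gap, from every feasible initial guess and without strict complementarity.

## 7 Conclusion

The auxiliary matrices of the mixed-type splitting can gain a power of the mesh size over both SOR and AOR. For the Laplacian on the cube, among stable sweeps with its sparsity pattern, the optimal exponents of the halving time are $1$ for SOR, $4/5$ for AOR and $2/3$ for MTS. The last two are attained by an explicit serpentine ordering. The corresponding upper bounds hold globally for the absolute value equations and obstacle problems of Theorem 5.2.

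We have not determined whether the logarithmic factors in Theorems 5.4 and 5.6 can be removed. It also remains open whether these lower bounds hold without stability, or for the spectral radius.
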